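\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}

\title{Learning a Drifting Parameter with Communication Delay:\\ The Complexity of Optimal Averaging in Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents that track a drifting parameter over a network must weigh fresh local samples against the delayed estimates of their neighbors. In the standard Gaussian model, the optimal weights for one round solve a linear regression. This work asks whether their long-run behavior can also be computed on a general network, and shows that it is intractable. Finding an approximate steady state is PPAD-complete. Approximating the long-run error of one agent is PSPACE-hard, even for Bayesian agents with perfect recall. Both results hold at constant accuracy on undirected graphs of bounded degree. The proofs treat the optimal update as a step of federated delayed averaging, in which a delayed aggregate can mask the local sample mixed with it. The same view locates the difficulty: if agents tune only the weight between the sample and a fixed convex aggregate, the dynamics converge geometrically on every network.
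\end{abstract}

\section{Introduction}
Many distributed learning systems track a quantity that changes while they learn. Each device then holds two kinds of information. Its own data are current but noisy. The models it receives summarize more data, but are out of date on arrival.

Lin, Brinton and Michelusi \cite{Lin} address such delays in federated learning with {\tt FedDelAvg}. A device gives weight $\alpha$ to the delayed aggregate and weight $1-\alpha$ to its fresh local update, and $\alpha$ is optimized. Their objective is fixed and their aggregator is a single server.

In this paper, we apply that idea to the model of Frongillo, Schoenebeck and Tamuz \cite{FST} and Dasaratha, Golub and Hak \cite{DGH}. There, agents on an arbitrary graph track a random walk, and each chooses all of its weights optimally. Each agent's choice changes the statistics that its neighbors face. We settle whether the resulting steady states and long-run errors can be computed efficiently.

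\subsubsection{Related work}
Two lines of work bear on this question: (i) tracking over networks and (ii) the complexity of Bayesian learning.

\noindent\textbf{Tracking over networks.}
Rules with prescribed weights are analyzed in \cite{ANO,FST,SRJ}. For optimal weights, \cite{FST} proves convergence on the complete graph and names general graphs as the long-term goal. Reference \cite{DGH} proves that a steady state exists on every graph, and that it is unique on networks of a particular structure. Its authors compute steady states by iterating the covariance map. This succeeded in all their experiments, although they note that the map is not a contraction in the usual norms. We know of no algorithm with a guarantee on general graphs, and of no hardness result.

\noindent\textbf{Complexity of Bayesian learning.}
With a fixed parameter and discrete signals, Bayesian reasoning on networks is PSPACE-hard \cite{HJMR}. Gaussian signals are the standard tractable case: the agents reach the optimal estimate after polynomially many rounds of linear algebra \cite{MOT}. When the parameter drifts, each round is still linear algebra. Our results concern the long run.

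Three earlier ideas enter our reductions. Subtracting estimates that weigh a common stale term differently can reveal fresh information \cite{DGH}; we turn this effect into a switch. Our PPAD-hard problem is {\sc Pure-Circuit} \cite{DFHM}. We also use the standard dual-rail encoding of circuits \cite{Gold}.

\subsubsection{Outline of contributions}
We write the optimal update as an aggregation followed by a {\tt FedDelAvg} synchronization (Section II). We then show that the optimally weighted synchronization is a contraction, which gives two convergence guarantees for general graphs. Finally, we build a NOR gate out of optimizing agents, and derive the PPAD and PSPACE results from it (Section III). One construction serves for one-round memory, longer windows and perfect recall.

\section{Self-Tuned Delayed Averaging}
This section describes the network, the learning task and the update rule.

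\subsection{Network Model}
The agents are the vertices of an undirected graph without isolated vertices. The neighbors of $i$, excluding $i$, form the set $\mathcal N_i$. In round $t$, agent $i$ publishes an estimate $w_i(t)$, which its neighbors can first use in round $t+1$.

\subsection{Machine Learning Model}
\subsubsection{Data structure}
For $t\ge1$, the parameter and the private samples are
\begin{equation}
\theta_t=\theta_{t-1}+\nu_t,\qquad x_i(t)=\theta_t+\sigma_i\xi_i(t),
\end{equation}
where all $\nu_t$ and $\xi_i(t)$ are independent standard Gaussians. We call $\lambda_i=\sigma_i^{-2}\in(0,\infty)$ the \emph{precision} of agent $i$. The errors below do not depend on $\theta_0$, so we set $\theta_0=0$. There are finitely many \emph{initial observations}, including every $w_i(0)$. They are centered, jointly Gaussian and independent of the later noise. In the \emph{common start}, they are just $w_i(0)=\theta_0$.

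\subsubsection{Learning objective}
Write $\ip XY=\mathbb E[XY]$ and $\|X\|^2=\mathbb E[X^2]$. In each round, agent $i$ knows the relevant covariances and minimizes its mean squared error (MSE) $\|w_i(t)-\theta_t\|^2$.

\subsubsection{Memory}
A memory rule lists the observations that agent $i$ retains at the end of round $t$.
\begin{itemize}
\item Rule BR, the best-response model of \cite{FST}, retains $w_j(t)$ for $j\in\mathcal N_i\cup\{i\}$.
\item Rule $(m,m')$, with $1\le m\le\infty$ and $0\le m'\le\infty$, retains the last $m$ estimates of each neighbor and the agent's own last $m'$ samples.
\end{itemize}
Rules BR and $(m,0)$ with $m<\infty$ are instances of the model of \cite{DGH}. Rule $(\infty,\infty)$ is perfect recall.

\subsection{The Algorithm}
\subsubsection{Aggregation}
A linear combination of retained observations is \emph{admissible} if its coefficients sum to one. The aggregate $a_i(t)$ is the admissible combination closest to $\theta_t$. Put
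\[
r_i(t)=a_i(t)-\theta_t,\qquad u_i(t)=\|a_i(t)-\theta_{t+1}\|^2=1+\|r_i(t)\|^2 .
\]
Let $\Pi$ be the orthogonal projection onto the span of the differences of retained observations. For every admissible $\hat a$,
\begin{equation}\label{proj}
r_i(t)=(I-\Pi)(\hat a-\theta_t),\qquad
\|\hat a-a_i(t)\|^2=\|\hat a-\theta_t\|^2-\|r_i(t)\|^2 .
\end{equation}

\subsubsection{Synchronization}
The error of the next sample is independent of all other errors. The minimum-variance unbiased linear estimate is therefore
\begin{equation}\label{sync}
w_i(t+1)=\alpha_i(t)\,a_i(t)+(1-\alpha_i(t))\,x_i(t+1),\qquad
\alpha_i(t)=\frac1{1+\lambda_iu_i(t)} .
\end{equation}
A unit gradient step on the local loss $\frac12(w-x_i(t+1))^2$ returns $x_i(t+1)$. Thus \eqref{sync} is the synchronization of \cite{Lin} with the best weight. Under perfect recall and the common start, it is the exact posterior mean.

By induction, the dynamics are \emph{local}: $w_i(t)$ is a linear combination of initial observations and of samples $x_k(t')$ with $t'+\dist(i,k)\le t$.

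\subsubsection{Steady states}
Under rule $(m,0)$ with $m<\infty$, let $V(t)$ be the covariance matrix of the variables $w_i(t-\ell)-\theta_t$, $0\le\ell<m$. Under BR, use the same definition with $m=1$. Then $V(t+1)=\Phi(V(t))$ for a deterministic map $\Phi$. A \emph{steady state} is a covariance matrix fixed by $\Phi$, and one always exists \cite[Proposition 1]{DGH}.

Under BR, the fresh noise in \eqref{sync} shows that $\Phi$ takes values in
\[
\mathcal V=\{V:\ V\succeq\gamma I,\ V_{ii}\le\sigma_i^2\text{ for all }i\},\qquad \gamma=\min_i\frac{\lambda_i}{(1+\lambda_i)^2}.
\]

\section{Convergence and Complexity Analysis}
\subsection{Main Results}
We begin with two cases in which iteration succeeds.

\begin{theorem}\label{easy}
In each case below, the covariance matrix of the errors $w_i(t)-\theta_t$ converges to a limit that does not depend on the initial observations.
\begin{enumerate}
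\item[(a)] Each $a_i(t)$ is replaced by a fixed convex combination of estimates from the last $m$ rounds, and only $\alpha_i(t)$ is tuned. The rate is $O(q^{t/m})$, where $q=\max_i(1+\lambda_i)^{-1}$.
\item[(b)] The agents follow BR, and
\[
q^2:=2\max_i\Big(\min_{j\in\mathcal N_i\cup\{i\}}\sigma_j^2\Big)\sum_{j\in\mathcal N_i\cup\{i\}}\sigma_j^2<1 .
\]
The rate is $O(q^t)$.
\end{enumerate}
\end{theorem}

Without these restrictions the problem is hard. An instance is a graph with rational precisions. The hard instances below are bipartite and undirected, have degrees bounded by an absolute constant, and take their precisions from a fixed finite set. The numbers $\eta>0$ and $v$ are absolute constants.

\begin{theorem}\label{ppad}
Under BR, and under $(m,0)$ for every finite $m$, it is PPAD-hard to approximate within $\eta$ the MSEs of all agents at some steady state. Under BR, finding $V\in\mathcal V$ with $\max_{i,k}|\Phi(V)_{ik}-V_{ik}|\le\eta$ is PPAD-complete.
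\end{theorem}

\begin{theorem}\label{pspace}
Fix any memory rule of Section II, including perfect recall. An instance consists of a network with the common start, an agent $i$, and separately specified precisions for the first $13$ rounds. It is PSPACE-hard to distinguish
\[
\limsup_{t\to\infty}\|w_i(t)-\theta_t\|^2\le v-\eta
\qquad\text{from}\qquad
\liminf_{t\to\infty}\|w_i(t)-\theta_t\|^2\ge v+\eta .
\]
\end{theorem}

In the first $13$ rounds, some agents receive a few better samples. Afterwards the system is time-invariant. Under BR, this amounts to specifying the initial covariance.

Theorem \ref{ppad} says more than that iterating $\Phi$ can fail. Unless PPAD problems are solvable in polynomial time, it excludes every efficient way of finding a steady state, including damped and centralized ones. Theorem \ref{pspace} shows that memory does not restore the tractability of the fixed-parameter Gaussian model.

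\subsection{Proof of Theorem \ref{easy}}
We state the supporting results here and prove everything in the Appendix. Theorem \ref{easy} rests on an exact identity.

\begin{lemma}\label{inv}
Apply \eqref{sync} with the same sample to two aggregates $a,a'$, each with its own optimal weight $\alpha,\alpha'$. The results satisfy $\|w-w'\|=\sqrt{\alpha\alpha'}\,\|a-a'\|$.
\end{lemma}

Although tuning makes synchronization nonlinear, it remains a contraction of random variables. We apply this to two runs driven by the same noise.

\subsection{Proof of Theorems \ref{ppad} and \ref{pspace}}
A sample enters \eqref{sync} with weight $1-\alpha$. When this weight is small, a small unknown term in the delayed aggregate hides the sample from a neighbor. The next lemma measures this effect under every memory rule.

\begin{lemma}\label{mask}
Let $\varphi$ be a linear combination of the $\xi_k(t-2)$ with $\dist(i,k)\ge3$, where $\varphi=0$ if $t\in\{1,2\}$. Then
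\[
\frac1{\|r_i(t)\|^2}\le1+\lambda_i+\|\varphi\|^2+\sum_{j\in\mathcal N_i}\lambda_j\left(1-\frac{\ip{\varphi}{a_j(t-1)}}{\lambda_j\,u_j(t-1)}\right)^2 .
\]
\end{lemma}

\subsubsection{The network}
Consider a circuit of NOR gates, with cycles allowed. Gate $g$ has a set $I_g$ of one or two inputs, with $g\notin I_g$, and is an input of at most two gates. Put $J_g=I_g\cup\{g\}$.

Fix a small $\varepsilon>0$ and put $\delta=\varepsilon^6$. Each gate has an integer size $N_g\in[\varepsilon^{-1/2},\varepsilon^{-1}]$. Define
\[
\tau_g=\varepsilon/N_g,\qquad \omega_g=\sqrt\varepsilon/N_g,\qquad \Gamma_g=\varepsilon N_g^2 .
\]
We call $\Gamma_g$ the \emph{gain}. We will repeatedly use
\begin{equation}\label{scales}
\varepsilon^{3/2}\le\omega_g\le\varepsilon,\qquad
\tau_g=\sqrt\varepsilon\,\omega_g,\qquad
\sqrt{\tau_g/N_g}=\omega_g,\qquad
\sqrt{\tau_g\varepsilon}\le\omega_g .
\end{equation}
Each gate contributes agents to four layers.
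\begin{itemize}
\item \emph{Layer 0.} A source $S_g$ with $\sigma=\delta$.
\item \emph{Layer 1.} Five neighbors of $S_g$: three \emph{sensors} $Y_g,Y'_g,Z_g$ of precision $1$, an anchor $P_g$ of precision $\delta$, and a switch $W_g$. The switch has precision $\delta$ when off and $\varepsilon$ when on. It is off unless stated otherwise.
\item \emph{Layer 2.} All agents here have precision $\delta$. The \emph{collector} $C_g$ is adjacent to $P_g,Y_g,W_g$. Let
\[
\mathcal E_g=\{\emptyset,\{Z_g\}\}\cup\{\{Y_k,Y'_k\}:k\in J_g\}.
\]
For each $E\in\mathcal E_g$ there are two \emph{hubs} $H_{g,E}$ and $H'_{g,E}$, both adjacent to $P_g$ and to the sensors in $E$.
\item \emph{Layer 3.} A group $D_g$ of $N_g$ \emph{devices} of precision $\tau_g$, each adjacent to every $H_{g,E}$ and to $C_k$ for all $k\in J_g$. Also a \emph{reference} $Q_g$ of precision $\delta$, adjacent to every $H'_{g,E}$ and to $C_g$.
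\end{itemize}
Edges join consecutive layers only. Hence a sensor that is not adjacent to a layer-2 agent is at distance at least $3$ from it.

The state of a gate is the amount by which its collector improves on its one sensor:
\[
p_g(t)=\tfrac12-\|r_{C_g}(t)\|^2,\qquad z_g(t)=p_g(t)/\varepsilon .
\]
The reference $Q_g$ publishes almost exactly its delayed aggregate. If the devices have nearly the same aggregate, then $C_g$ can subtract it and recover their fresh samples. A well-informed input collector shifts the aggregate of the devices but not that of $Q_g$, and the subtraction fails.

\subsubsection{The gate}
For a set $E$ of sensors and a gate $k$, put
\[
b_E(t)=\theta_{t-1}+\frac1{1+|E|}\sum_{l\in E}(\nu_t+\xi_l(t)),\qquad d_k(t)=\xi_{Y_k}(t)-\xi_{Y'_k}(t).
\]
Then $\|b_E(t)-\theta_t\|^2=1/(1+|E|)$. Let $F_g$ be the union of the sets in $\mathcal E_g$, and put $n_g=1+|F_g|\le8$ and $\bar u_g=2+1/n_g$. Let $\beta_g(t)$ be the largest value of $\|a_H(t)-b_E(t)\|$ over $E\in\mathcal E_g$ and $H\in\{H_{g,E},H'_{g,E}\}$.

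From now on, $\varepsilon$ is below a suitable absolute constant. For a random variable, $O(\cdot)$ bounds its norm. The implied constants do not depend on $\varepsilon$, the circuit, the sizes, the memory rule, the round, the switch schedule or the initial observations.

\begin{lemma}\label{two}
Let $t\ge2$, and let $i$ be a layer-2 agent whose adjacent sensors form the set $E$. Then $a_i(t)=b_E(t)+O(\sqrt\varepsilon)$ and $w_i(t+1)=a_i(t)+O(\varepsilon^3)$. Moreover, $p_g(t)=O(\varepsilon)$ and
\[
\ip{a_{C_g}(t)}{\nu_t}=\tfrac12+p_g(t)+O(\varepsilon^3),\qquad
\ip{a_{C_g}(t)}{\xi_{Y_g}(t)}=\tfrac12-p_g(t)+O(\varepsilon^3).
\]
\end{lemma}

\begin{lemma}\label{three}
Let $s\ge4$. Take $J=J_g$ if $j\in D_g$, and $J=\{g\}$ if $j=Q_g$. Then
\[
a_j(s+1)=b_{F_g}(s)+\frac4{n_g}\sum_{k\in J}p_k(s)\,d_k(s)+\pi_j+O(\omega_g+\beta_g(s)),
\]
where $\pi_j$ is a combination of $\xi_j(s)$ and $\xi_j(s+1)$ of norm $O(\sqrt{\lambda_j})$. In addition, $u_j(s+1)=\bar u_g+O(\omega_g+\beta_g(s))$.
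\end{lemma}

The term $k=g$ is common to the devices and the reference. It cancels when $C_g$ subtracts them, which is why an undirected graph can carry a directed circuit. It remains to check that the hubs cannot recover the samples of the devices.

\begin{lemma}\label{hub}
For $s\ge8$, $\beta_g(s)=O(\varepsilon^{3/2})$.
\end{lemma}

\begin{proposition}\label{gate}
There is an absolute constant $K$ with the following property. Let $s\ge8$ and $X=\max_{h\in I_g}|z_h(s)|$. Let $\chi=1$ if $W_g$ is on in round $s+2$, and $\chi=0$ otherwise. Then
\[
\frac1K\Big(\chi+\frac1{1+\Gamma_gX^2}\Big)\le z_g(s+2)\le K\Big(\chi+\frac1{1+\Gamma_gX^2}\Big).
\]
\end{proposition}

Proposition \ref{gate} describes a NOR gate with a delay of two rounds. The square in the denominator restores the logical levels, so errors do not accumulate. The switches load an initial state, which gives Theorem \ref{pspace}. Two different gains give two different thresholds, which force every steady state to solve a {\sc Pure-Circuit} instance and give Theorem \ref{ppad}.

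\section{Conclusion}
We studied optimal tracking over networks through the synchronization step of delayed averaging. Tuning only the synchronization weight converges on every network. Tuning the aggregation weights as well makes approximate steady states PPAD-complete and long-run errors PSPACE-hard.

These are worst-case results, and we have not optimized the constants. The construction needs unequal precisions, so the case of identical precisions remains open. We also do not give a PSPACE upper bound for the long-run problem.

\appendices
\section{}

\subsection{Proof of Lemma \ref{inv}}
Let $x$ be the sample, and put $y=a-x$ and $y'=a'-x$. Since $\|y\|^2=u+\sigma^2$, we have $\alpha=\sigma^2/\|y\|^2$ and $w-x=\sigma^2y/\|y\|^2$. Synchronization is thus inversion in the sphere of radius $\sigma$ about $x$. Expanding the square gives
\[
\|w-w'\|^2=\frac{\sigma^4\|y-y'\|^2}{\|y\|^2\|y'\|^2}=\alpha\alpha'\|a-a'\|^2 .
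\]
\hfill$\square$

\subsection{Proof of Theorem \ref{easy}}
Couple two runs by giving them the same noise from round $1$ on. For $t\ge1$, the errors of agent $i$ have norm at most $\sigma_i$. It suffices to show that the runs approach each other at the stated rate, uniformly in their starts. Indeed, the second run may be a copy of the first advanced by any number of rounds, so the covariances form a Cauchy sequence.

(a) Since $u_i\ge1$, all weights $\alpha_i$ are at most $q$. By Lemma \ref{inv} and convexity, $\|w_i(t+1)-w'_i(t+1)\|$ is at most $q$ times the largest such distance in the preceding $m$ rounds.

(b) Let $d=\max_j\|a_j(t-1)-a'_j(t-1)\|$. Interpolate linearly between the two families of aggregates, and use dots for derivatives along this path. Fix $i$, let $j$ range over $\mathcal N_i\cup\{i\}$, and put $e_j=w_j(t)-\theta_t$ and $\varsigma^2=\sum_j\sigma_j^2$.

Lemma \ref{inv} gives $\|\dot e_j\|\le\alpha_jd\le(1-\alpha_j)\sigma_j^2d$. The coefficient of $\xi_j(t)$ in $\sum_lc_le_l$ is $c_j(1-\alpha_j)\sigma_j$. Hence the $e_j$ are linearly independent, and Cauchy--Schwarz gives
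\begin{equation}\label{der}
\Big\|\sum_jc_j\dot e_j\Big\|\le\varsigma d\,\Big\|\sum_jc_je_j\Big\|\qquad\text{for all }c .
\end{equation}
Write $r=r_i(t)=\sum_jc_je_j$, and let $T$ be the span of the differences of the $e_j$. Since $\sum_j\dot c_je_j\in T$, the component of $\dot r$ orthogonal to $T$ has norm at most $\varsigma d\|r\|$.

For constants $c'_j$ summing to zero, differentiate $\ip r{\sum_jc'_je_j}=0$ and apply \eqref{der}. This gives the same bound for the component of $\dot r$ in $T$. As $\|r\|\le\min_j\sigma_j$, we get $\|\dot r\|\le qd$. So the largest distance between aggregates contracts by $q$ in each round, and Lemma \ref{inv} transfers the bound to the estimates. \hfill$\square$

\subsection{Proof of Lemma \ref{mask}}
By locality, $\varphi$ is orthogonal to all observations of $i$ from before round $t$, and hence to $a_i(t-1)$. Define
\[
f=-\nu_t+\varphi+\sum_{j\in\mathcal N_i\cup\{i\}}f_j\,\xi_j(t),\qquad
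f_j=\sqrt{\lambda_j}\left(1-\frac{\ip\varphi{a_j(t-1)}}{\lambda_ju_j(t-1)}\right).
\]
Then $f$ is orthogonal to those earlier observations and to $x_i(t)$. Since $1-\alpha_j=\alpha_j\lambda_ju_j$,
\[
\ip f{w_j(t)}=\alpha_j\ip\varphi{a_j(t-1)}+(1-\alpha_j)(\sigma_jf_j-1)=0\qquad(j\in\mathcal N_i\cup\{i\}).
\]
Thus $\ip f{r_i(t)}=-\ip f{\theta_t}=1$, and Cauchy--Schwarz gives $\|r_i(t)\|^{-2}\le\|f\|^2$. \hfill$\square$

\subsection{Proof of Lemma \ref{two}}
From round $1$ on, each source has error of norm at most $\delta$. So for $t\ge2$, every layer-1 agent $k$ has $\|r_k(t-1)\|\le\delta$, and
\begin{equation}\label{one}
w_k(t)=\theta_{t-1}+\frac{\lambda_k}{1+\lambda_k}(\nu_t+\sigma_k\xi_k(t))+O(\delta).
\end{equation}
Anchors therefore publish $b_\emptyset(t)+O(\varepsilon^3)$, and a sensor $k$ publishes $b_{\{k\}}(t)+O(\delta)$. Hence $i$ has an admissible combination equal to $b_E(t)+O(\varepsilon^3)$. By \eqref{proj},
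\begin{equation}\label{pyth}
\|a_i(t)-b_E(t)\|^2=\frac1{1+|E|}-\|r_i(t)\|^2+O(\varepsilon^3).
\end{equation}
Each group has total precision $\varepsilon$, and $i$ is adjacent to at most three groups. Lemma \ref{mask} with $\varphi=0$ gives $\|r_i(t)\|^{-2}\le1+|E|+O(\varepsilon)$. This proves the bounds on $a_i(t)$ and $p_g(t)$. Since $u_i(t)=O(1)$, \eqref{sync} gives $w_i(t+1)-a_i(t)=O(\sqrt\delta)$.

Finally, let $r=r_{C_g}(t)$. By \eqref{proj}, its inner products with the errors of $P_g$ and $Y_g$ both equal $\|r\|^2=\frac12-p_g(t)$. Up to $O(\varepsilon^3)$, these errors are $-\nu_t$ and $(\xi_{Y_g}(t)-\nu_t)/2$. The last two claims follow. \hfill$\square$

We record two consequences. First, layer-3 agents have $\|r_j(t)\|=O(1)$ for $t\ge3$, since they observe a hub. Second, when $\|\varphi\|=O(1)$, a layer-1 neighbor $k$ contributes $\lambda_k+O(\delta)$ to the sum in Lemma \ref{mask}. This is because $\lambda_k\ge\delta$ and $\ip\varphi{a_k(t-1)}=\ip\varphi{r_k(t-1)}=O(\delta)$.

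\subsection{Proof of Lemma \ref{three}}
We drop the subscript $g$ from $n,F,\omega$ and write $\beta=\beta_g(s)$. Call the estimates $w_i(s+1)$, $i\in\mathcal N_j$, \emph{new}. Call the other observations retained by $j$ at the end of round $s+1$ \emph{old}.

\emph{Step 1: the new observations are well conditioned.} We claim the following for all $s\ge2$. Let $U=\sum_{i\in\mathcal N_j}c_iw_i(s+1)+U'$, where $U'$ is any linear combination of old observations and $\theta_{s+1}$. Then
\begin{equation}\label{cond}
\max_i|c_i|=O(\|U\|).
\end{equation}
An old observation involves only samples $x_k(t')$ with $t'+\dist(j,k)\le s+1$. So $U'$ is orthogonal to $\xi_l(s)$ for every sensor $l$. It is also orthogonal to
\[
\psi=\nu_{s-1}-\nu_s-\sum_{k:\,\dist(j,k)\le2}\sqrt{\lambda_k}\,\xi_k(s-1),
\]
because $\theta_{s+1}$, the initial observations and each of those samples are. No source is within distance $2$ of $j$, so $\|\psi\|=O(1)$.

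Now pair the neighbors of $j$ with test variables, in this order:
\begin{itemize}
\item the hub of $\{Z_g\}$ with $\xi_{Z_g}(s)$;
\item the hub of $\{Y_k,Y'_k\}$ with $\xi_{Y'_k}(s)$, for $k\in J_g$;
\item $C_k$ with $\xi_{Y_k}(s)$, for $k\in J$;
\item the hub of $\emptyset$ with $\psi$.
\end{itemize}
By Lemma \ref{two}, the matrix of inner products between tests and new observations is within $O(\sqrt\varepsilon)$ of a triangular matrix. That matrix has order at most $8$, bounded entries, and diagonal entries in $\{\frac13,\frac12,1\}$. The inverse is therefore bounded, which proves \eqref{cond}.

\emph{Step 2: an approximate residual.} Define
\[
f_0=b_F(s)+\frac4n\sum_{k\in J}p_k(s)d_k(s)-\theta_{s+1}
=-\nu_{s+1}+\frac1n\Big(\sum_{l\in F}\xi_l(s)-\nu_s\Big)+\frac4n\sum_{k\in J}p_k(s)d_k(s).
\]
Direct calculation gives $\ip{f_0}{b_E(s)}=0$ for all $E\in\mathcal E_g$. Among the sensor noises of round $s$, the aggregate $a_{C_k}(s)$ contains only $\xi_{Y_k}(s)$. For $k\in J$ and $p=p_k(s)$, Lemma \ref{two} gives
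\[
\ip{f_0}{a_{C_k}(s)}=\frac{(1+4p)(\frac12-p)-(\frac12+p)}n+O(\varepsilon^3)=O(\varepsilon^2).
\]
Thus $f_0$ has inner product $O(\omega+\beta)$ with every new observation.

Under rule $(m,m')$, put
\[
f=f_0-\sum_{(k,\ell)}\ip{f_0}{\theta_\ell}\sqrt{\lambda_k}\,\xi_k(\ell).
\]
The sum runs over the pairs $(k,s)$ with $k\in\mathcal N_j$, and the pairs $(j,\ell)$ with $\ell\in\{s,s+1\}$ and $x_j(\ell)$ retained. Then $f$ is orthogonal to these samples $x_k(\ell)$ and to everything from before round $s$. So it is orthogonal to all old observations.

We have $f=f_0+\pi_j+O(\varepsilon^3)$, where $\pi_j$ collects the terms with $k=j$. The variable $f-f_0$ is orthogonal to every $b_E(s)$. By Lemma \ref{two} and \eqref{scales}, its inner product with each new observation is $O(\sqrt{\tau_g\varepsilon})=O(\omega)$.

Under BR, put $f=f_0$ and $\pi_j=0$. The only old observation is $w_j(s+1)$. Applying \eqref{cond} one round earlier to $U=r_j(s)$ shows that $a_j(s)$ has bounded coefficients on the neighbors of $j$. Its coefficient on $w_j(s)$ is bounded too, since the coefficients sum to one. For $k\in\mathcal N_j\cup\{j\}$ we have $u_k(s-1)=O(1)$, because $s\ge4$. Hence
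\[
\ip f{w_k(s)}=(1-\alpha_k(s-1))\ip f{\theta_s}=O(\lambda_k).
\]
By \eqref{sync}, $\ip f{w_j(s+1)}=O(\tau_g)=O(\omega)$.

Now let $U$ be any combination of retained observations whose coefficients sum to zero. Under BR, its old coefficient is $-\sum_ic_i$. In both cases, \eqref{cond} gives $\ip fU=O(\omega+\beta)\|U\|$. That is,
\begin{equation}\label{small}
\|\Pi f\|=O(\omega+\beta).
\end{equation}

\emph{Step 3: the residual is nearly attainable.} In round $s$,
\[
b_F=b_\emptyset+\sum_{E\in\mathcal E_g}\frac{1+|E|}n(b_E-b_\emptyset),\qquad
d_k=4(b_{\{Y_k\}}-b_\emptyset)-3(b_{\{Y_k,Y'_k\}}-b_\emptyset).
\]
Substitute these into $\theta_{s+1}+f_0$. Replace each $b_E$, $E\in\mathcal E_g$, by the new estimate of its hub, and each $b_{\{Y_k\}}$ by that of $C_k$. The result is admissible. The hub coefficients are $O(1)$ and the collector coefficients are $O(\varepsilon)$, so the replacement costs $O(\beta+\varepsilon^{3/2})$.

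Each term $c\sqrt{\lambda_j}\,\xi_j(\ell)$ of $\pi_j$ is obtained, up to $O(\lambda_j)$, by adding $c\lambda_j(x_j(\ell)-w_H(s+1))$ for an adjacent hub $H$. So some admissible $\hat a$ satisfies $\hat a-\theta_{s+1}=f+O(\omega+\beta)$.

By \eqref{proj} and \eqref{small}, $r_j(s+1)=f_0+\pi_j+O(\omega+\beta)$. This is the first claim. The second follows from $\|f_0+\pi_j\|^2=1+1/n+O(\varepsilon^2+\lambda_j)$. \hfill$\square$

\subsection{Proof of Lemma \ref{hub}}
A hub $H'_{g,E}$ has no adjacent device. Lemma \ref{mask} with $\varphi=0$ and \eqref{pyth} bound its deviation from $b_E$ by $O(\varepsilon^{3/2})$.

For $H=H_{g,E}$ and $s\ge4$, pick a sensor $l\in F_g\setminus E$ and put $\varphi=\tau_g\bar u_gn_g\,\xi_l(s)$. By Lemma \ref{three}, every $j\in D_g$ satisfies
\[
\frac{\ip\varphi{a_j(s+1)}}{\tau_gu_j(s+1)}=1+O(\varepsilon+\beta_g(s)).
\]
Since $N_g\tau_g=\varepsilon$ and $\tau_g^2\le\varepsilon^3$, Lemma \ref{mask} gives
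\[
\|r_H(s+2)\|^{-2}\le1+|E|+O(\varepsilon^3+\varepsilon\beta_g(s)^2).
\]
By \eqref{pyth}, $\beta_g(s+2)=O(\varepsilon^{3/2}+\sqrt\varepsilon\,\beta_g(s))$. Apply this twice, starting from the bound $O(\sqrt\varepsilon)$ of Lemma \ref{two}. \hfill$\square$

\subsection{Proof of Proposition \ref{gate}}
Put $t=s+2$ and $\bar p=\varepsilon X=O(\varepsilon)$. We must show that $p_g(t)$ is of order $\chi\varepsilon+R$, where
\[
R=\frac{\varepsilon}{1+\Gamma_gX^2}=\frac{\tau_g^2}{\omega_g^2+\bar p^2}.
\]
Since $R=\Omega(\varepsilon^2)$, additive errors of size $O(\varepsilon^3)$ are negligible. By Lemma \ref{hub}, the errors in Lemma \ref{three} are $O(\omega_k)$ for each gate $k$.

\emph{Lower bound.} Let $U=N_g^{-1}\sum_{j\in D_g}w_j(t)-w_{Q_g}(t)$. The terms $\pi_j$ of different devices are orthogonal, and so are their fresh noises. Each has norm $O(\sqrt{\tau_g})$, so their averages are $O(\omega_g)$. In Lemma \ref{three}, the term $b_{F_g}$ and the term $k=g$ cancel between the devices and $Q_g$. Hence $\|U\|=O(\omega_g+\bar p)$.

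On the other hand, \eqref{sync} gives $\ip U{\nu_t}\ge\tau_g/2-O(\delta)$, and $U$ is orthogonal to $\xi_{Y_g}(t)$. By \eqref{one}, the error $e=w_{Y_g}(t)-\theta_t$ satisfies $\|e\|^2=\frac12+O(\delta)$ and $|\ip eU|=\Omega(\tau_g)$.

The combination $w_{Y_g}(t)+cU$ is admissible for $C_g$ for every real $c$. Optimizing over $c$ gives
\[
p_g(t)\ge\frac{\ip eU^2}{\|U\|^2}-O(\delta)=\Omega(R).
\]
If $\chi=1$, repeat the argument with $U=w_{W_g}(t)-w_{P_g}(t)$. By \eqref{one}, now $\|U\|=O(\sqrt\varepsilon)$ and $|\ip eU|=\Omega(\varepsilon)$. So $p_g(t)=\Omega(\varepsilon)$.

\emph{Upper bound.} If $\chi=1$ or $\bar p\le\omega_g$, the bound $p_g(t)=O(\varepsilon)$ suffices. Otherwise choose $h\in I_g$ with $|p_h(s)|=\bar p$.

The groups adjacent to $C_g$ are $D_g$ and the groups $D_k$ with $g\in I_k$. For each of these groups $D_k$, let $A_k$ be the sum of the first two terms of Lemma \ref{three}. Put
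\[
\varphi_0=\frac{\tau_g\bar u_gn_g}{8p_h(s)}\,d_h(s)+\sum_{k:\,g\in I_k}c_k\,\xi_{Z_k}(s).
\]
The variable $d_h(s)$ is orthogonal to every $b_{F_k}(s)$, and $\xi_{Z_k}(s)$ occurs only in $A_k$, with coefficient $1/n_k$. So $\ip{\varphi_0}{A_g}=\tau_g\bar u_g$. The first term of $\varphi_0$ has inner product $O(\tau_g)$ with each other $A_k$. We can therefore choose $c_k=O(\varepsilon^{3/2})$ so that $\ip{\varphi_0}{A_k}=\tau_k\bar u_k$ for all adjacent groups. Then $\|\varphi_0\|=O(\tau_g/\bar p)=O(\sqrt\varepsilon)$.

Since $h\ne g$, Lemma \ref{three} gives
\[
\ip{\varphi_0}{a_{Q_g}(s+1)}=O(\omega_g\|\varphi_0\|),\qquad
\ip{\xi_{Z_g}(s)}{a_{Q_g}(s+1)}=1/n_g+O(\omega_g).
\]
So for some $c_0=O(\omega_g\|\varphi_0\|)$, the variable $\varphi=\varphi_0+c_0\xi_{Z_g}(s)$ is exactly orthogonal to $a_{Q_g}(s+1)$. No sensor occurring in $\varphi$ is adjacent to $C_g$, so Lemma \ref{mask} applies.

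In that lemma, $Q_g$ contributes $\delta$ and the layer-1 neighbors contribute $1+O(\delta)$. A device $j$ in an adjacent group $D_k$ has
\[
\ip\varphi{a_j(s+1)}=\tau_k\bar u_k+O(\omega_k\|\varphi_0\|),\qquad u_j(s+1)=\bar u_k+O(\omega_k).
\]
By \eqref{scales}, its whole group contributes
\[
\varepsilon\cdot O\big(\omega_k^2+\omega_k^2\|\varphi_0\|^2/\tau_k^2\big)=O(\varepsilon^3+\|\varphi_0\|^2).
\]
Thus $\|r_{C_g}(t)\|^{-2}\le2+O(\tau_g^2/\bar p^2+\varepsilon^3)=2+O(R)$, and $p_g(t)=O(R)$. \hfill$\square$

\subsection{Proof of Theorem \ref{ppad}}
\emph{Logical levels.} Fix a sufficiently large integer $M\ge100K$ and put $\varepsilon=M^{-22}$. We use the sizes $M^{18}$ and $M^{22}$, whose gains are $M^{14}$ and $M^{22}$. The default gain is $M^{14}$. Suppose the switch is off. Even with $2K$ in place of $K$, Proposition \ref{gate} implies that the output $z$ is positive and obeys the following rules.
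\begin{enumerate}
\item[(i)] If $X\ge1/(2M)$, then $z\le M^{-11}/2$.
\item[(ii)] If $X\le2M^{-11}$, then $z\ge2/M$.
\item[(iii)] If the gain is $M^{14}$ and $X\le M^{-7}$, then $z\ge2/M$.
\item[(iv)] If the gain is $M^{22}$ and $X\ge M^{-7}$, then $z\le M^{-7}$.
\end{enumerate}
The state can be read from the MSE of the collector, since \eqref{sync} gives
\begin{equation}\label{read}
\|w_{C_g}(t+1)-\theta_{t+1}\|^2=\tfrac32-\varepsilon z_g(t)+O(\delta).
\end{equation}
For $\eta\le M^{-33}/4$, an $\eta$-approximation of this MSE gives $\tilde z_g$ with $|\tilde z_g-z_g|\le M^{-11}/2$. Decode it as $1$ if $\tilde z_g\ge1/M$, as $0$ if $\tilde z_g\le M^{-11}$, and as $\bot$ otherwise. By (i) and (ii), a gate with an input decoded as $1$ is decoded as $0$. A gate whose inputs are all decoded as $0$ is decoded as $1$.

\emph{Reduction.} An instance of {\sc Pure-Circuit} is a set of nodes, each the output of exactly one gate. A solution assigns values in $\{0,1,\bot\}$ subject to two kinds of constraint.
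\begin{itemize}
\item A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and $0$ if some input is $1$.
\item A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.
\end{itemize}
Finding a solution is PPAD-complete \cite{DFHM}.

Represent each node by one of our gates. A one-input gate is an inverter. Give each use of a node its own copy, through a binary tree of inverters of positive even depth. Copies preserve the values $0$ and $1$, and every fan-out is at most two. NOR gates are implemented directly.

For PURIFY, feed one copy of the input, with state $z$, into two chains of two inverters each. The gains are $(M^{14},M^{14})$ in the first chain and $(M^{22},M^{14})$ in the second. Both chains preserve $0$ and $1$. If $z\le M^{-7}$, the first outputs $0$ by (iii) and (i). Otherwise the second outputs $1$ by (iv) and (iii).

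Start the dynamics at any steady state. The states $z_g$ are constant in time, so they satisfy (i)--(iv) simultaneously. Their decoding solves the instance. This proves the first claim.

\emph{Approximate fixed points under BR.} Let $c_i$ be the optimal aggregation weights of agent $i$. They are proportional to $V_{[i]}^{-1}\mathbf1$, where $V_{[i]}$ is the principal submatrix on $\mathcal N_i\cup\{i\}$. Then
\[
\Phi(V)_{ik}=\alpha_i\alpha_k(1+c_i^\top Vc_k)+\mathbf 1_{\{i=k\}}(1-\alpha_i)^2\sigma_i^2,\qquad
\alpha_i^{-1}=1+\lambda_i(1+c_i^\top Vc_i).
\]
In our instances, each entry is a smooth function of boundedly many entries of $V$, and $V\succeq\gamma I$ on $\mathcal V$. So $\Phi$ is Lipschitz on $\mathcal V$ in the entrywise maximum norm, with a constant $L$ depending only on $M$.

Suppose $V\in\mathcal V$ has residual at most $\eta$. Then $\Phi^{t+1}(V)$ and $\Phi^t(V)$ differ by at most $L^t\eta$. For a small enough constant $\eta$, the states $z_g(8)$ and $z_g(10)$ are as close as we wish. The lower bound in Proposition \ref{gate} is $\Omega(\varepsilon)$, so the numbers $z_g(8)$ satisfy its inequalities simultaneously, with $2K$ in place of $K$. They are computable from $V$ in polynomial time and decode to a solution.

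For membership, we use the following standard fact \cite{Pap,EY}. Suppose a self-map of a box has a Lipschitz constant of polynomial bit length and can be evaluated to any binary precision in polynomial time. Then finding a point with a prescribed small residual is in PPAD.

Apply this to $\tilde\Phi(V)=\Phi(\gamma I+(V-\gamma I)_+)$ on the symmetric matrices with entries bounded by $\max_i\sigma_i^2$. Here $(\cdot)_+$ is the projection onto the positive semidefinite cone. It is nonexpansive in the Frobenius norm and can be approximated in polynomial time. The displayed formula gives the remaining hypotheses.

The map $\tilde\Phi$ takes values in $\mathcal V$ and agrees with $\Phi$ there. So if $V$ has a sufficiently small residual for $\tilde\Phi$, then $\tilde\Phi(V)$ has a small residual for $\Phi$. Applying $\Phi$ to a close rational approximation of $\tilde\Phi(V)$ gives a rational solution in $\mathcal V$. \hfill$\square$

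\subsection{Proof of Theorem \ref{pspace}}
Take a deterministic polynomial-space machine that always halts, and an input for it. Its transition map on configurations has a Boolean circuit of polynomial size. We may assume that halting configurations are fixed and that one bit records acceptance.

Encode each bit together with its complement, so that the circuit becomes monotone. Insert copy gates to make it layered, with fan-in and fan-out at most two. Replace each layer by two NOR layers: a copy is two inverters, an OR is a NOR followed by an inverter, and an AND is a NOR of two inverters. Identify the last layer with the input layer. This gives a cyclic NOR circuit with $\Lambda\ge2$ layers.

Assign the initial configuration to the input layer, and the values computed from it to the other layers. After $k$ synchronous updates of all gates, the input layer holds configuration number $\lceil k/\Lambda\rceil$. So its acceptance gate $g^*$ is eventually constant and equal to the answer.

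Build the network of this circuit with the parameters of the preceding proof. Turn all switches on in rounds $10$ and $11$. By Proposition \ref{gate}, every gate then has $z_g\ge2/M$. In rounds $12$ and $13$, turn on exactly the switches of the gates assigned $1$. These gates have $z_g\ge2/M$, and by (i) all others have $z_g\le M^{-11}/2$. In all other rounds the switches are off.

By (i), (ii) and induction, the even rounds from $12$ on simulate the synchronous updates. So do the odd rounds from $13$ on. Hence for all large $t$, we have $z_{g^*}(t)\ge2/M$ if the machine accepts, and $0<z_{g^*}(t)\le M^{-11}/2$ if it rejects. By \eqref{read}, the theorem holds with $i=C_{g^*}$ and $v=\frac32-\varepsilon/M$. \hfill$\square$

\end{document}
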